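# SECOND-ORDER NECESSARY CONDITIONS UNDER STATE CONSTRAINTS: SHARP INTEGRABILITY THRESHOLDS FOR CRITICAL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Osmolovskii proved a second-order necessary condition for strong local minimizers of a Mayer problem with $C^2$ data, a compact control set $U$, and inequality state and final-point constraints. It requires the critical direction $u$ to satisfy $d_U(\bar u(t)+hu(t))\le c(t)h^2$ with an integrable $c$. Keeping their other hypotheses, we determine exactly which majorants $\gamma$ of the decreasing rearrangement of $c$ can replace integrability. Without state constraints, no majorant is needed. With state constraints, and with $U$ a finite union of polytopes or of sets given by qualified $C^{1,1}$ inequalities, the exact requirement is $\liminf_{s\to0}|\log s|^{-1}\int_s^1\gamma=0$. One polynomial problem on a box supplies all the counterexamples in this case. For general $U$, no nonintegrable majorant suffices, even when $U$ is convex and the multiplier is unique, normal and has a bounded density.

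**Key words.** Optimal control, state constraints, strong local minimum, second-order necessary conditions, critical cone, second order tangents, counterexample.

**AMS subject classifications.** Primary 49K15; Secondary 49J53, 34H05.

## 1. Introduction.

We study the problem

$$\text{Minimize}\quad J(x,u):=g_0(x(1)),\tag{1.1}$$

$$g_i(x(1))\le0,\quad i=1,\dots,k,\tag{1.2}$$

$$\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e. in }[0,1],\quad x(0)=x_0,\tag{1.3}$$

$$\Phi_j(x(t))\le0,\quad t\in[0,1],\quad j=1,\dots,q.\tag{1.4}$$

The state lies in $\mathbb R^n$, the set $U\subset\mathbb R^m$ is compact, and $f,g_i,\Phi_j$ are of class $C^2$. The values $k=0$ and $q=0$ are allowed.

Frankowska and Osmolovskii [7] obtained a second-order necessary condition for a strong local minimizer $(\bar x,\bar u)$ of this problem. It needs no constraint qualification, no regularity of $\bar u$, and no information on the structure of the contact set. It does restrict the critical direction $(y,u)$ in three ways:

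- The second order tangent sets of $U$ along $u$ must have a suitable selection, so that the condition makes sense.
- The linearized state constraints must hold in a neighborhood of the contact set. This removes the envelope-like term of Kawasaki [11]; see also [13].
- For small $h>0$,

$$d_U(\bar u(t)+hu(t))\le c(t)h^2\quad\text{a.e.,}\qquad\text{where } c\in L^1(0,1).\tag{1.5}$$

The role of the last restriction is less clear. It enters the proofs in [6, 7, 8] through dominated convergence, and the function $c$ does not appear in the conclusion. Yet it excludes simple situations. If $U=[0,1]$, $\bar u(t)=t$ and $u=-1$, then the best $c(t)$ equals $1/(4t)$ near $t=0$.

Earlier work suggests that such a restriction might be removable. In the absence of state constraints, conditions on the full critical cone are known for control sets given by regular inequalities [12] and for polyhedric constraints of a suitable order [15]. With state constraints, well-behaved directions are shown to be dense under linear independence and finitely many junction times [3, 4], or under hypotheses that keep the control away from its inactive bounds [1]. Ioffe [10] improved [7] in another respect, by strengthening the inequality itself. On the negative side, pointwise constraints can have curvature that is invisible pointwise, as for bang-bang controls [5], and polyhedricity alone is not enough once further constraints are added [15, Section 5.2]. We know of no earlier result deciding whether (1.5) is needed in [7], or what can replace it.

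We answer this question for all hypotheses of the form $c^*\le\gamma$, where $c^*$ is the decreasing rearrangement of $c$ and $\gamma$ is positive and nonincreasing. The first two restrictions are kept throughout. Theorem 3.2 gives the following picture.

| Class of problems | The condition of [7] holds for the whole class |
|---|---|
| no state constraints, any compact $U$ | for every $\gamma$ |
| state constraints, regular $U$ (Section 2.1) | if and only if $\displaystyle\liminf_{s\to0+}\frac1{\log(1/s)}\int_s^1\gamma=0$ |
| state constraints, any compact $U$ | if and only if $\displaystyle\int_0^1\gamma<\infty$ |

In this sense (1.5) is optimal in the generality of [7]. For both special classes of control sets treated in [7, Section 5] it can be weakened, but it cannot be dropped. The difference between the last two rows already appears between $C^{1,1}$ inequalities and inequalities that are $C^{1,\beta}$ for all $\beta<1$.

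Here is an informal account of the three thresholds. Without state constraints, one can switch the direction off where $c$ is large and then restore finitely many moments. A state constraint prevents this, since it may prescribe the direction at every time. What matters then is whether the functions $h^{-2}d_U(\bar u+hu)$ concentrate mass as $h\to0$.

A single sequence $h\to0$ without concentration is enough for the necessary condition. A counterexample must therefore concentrate mass at every small scale. For a polytope, a given time $t$ can contribute an amount comparable to $c(t)$ at only boundedly many dyadic scales, and this produces the logarithm. For a general convex set it can do so at as many scales as we wish, and any divergence of $\int c$ can be exploited.

Section 2 collects the tools, and Section 3 states the results. Section 4 proves a necessary condition with an error term measuring concentration. Section 5 treats regular sets and constructs the two counterexamples. Three elementary lemmas are proved in the Appendix.

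## 2. Preliminaries.

### 2.1. Some facts from set-valued analysis.

We write $d_U$ for the distance to $U$ and $a_+=\max(a,0)$. For $z\in U$, the adjacent cone and the second-order adjacent set are

$$T^\flat_U(z)=\{u: d_U(z+hu)=o(h)\},\qquad T^{\flat(2)}_U(z,u)=\{v: d_U(z+hu+h^2v)=o(h^2)\},$$

where $h\to0+$. If $v\in T_U^{\flat(2)}(z,u)$ and $\vartheta\ge0$, then $\vartheta^2v\in T_U^{\flat(2)}(z,\vartheta u)$.

We call a compact set $U$ *regular* if there are finitely many functions $\varphi_{ab}:\mathbb R^m\to\mathbb R$ with locally Lipschitz gradients such that, for $\varphi=\min_a\max_b\varphi_{ab}$,

$$U=\{\varphi\le0\},\qquad d_U\le\text{const}\cdot\varphi_+\ \text{ in a neighborhood of }U.\tag{2.1}$$

By compactness, $d_U$ and $\varphi_+$ are then comparable on every bounded set. Polytopes are regular by Hoffman's error bound [9]. Compact sets given by $C^{1,1}$ inequalities with positively independent active gradients on $\partial U$ are regular by Robinson's error bound [14]. Finite unions of regular sets are regular.

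Put $F(x)=\operatorname{co}f(x,U)$. We use the theorems of Filippov and Filippov–Ważewski [2, Section 10.4] in the following combined form.

**THEOREM 2.1.** *Let $\bar x$ be a trajectory of (1.3), and let $L$ be a common Lipschitz constant of the maps $f(\cdot,z)$, $z\in U$, on the ball of radius $\|\bar x\|_\infty+2$. Let $\zeta$ be absolutely continuous, with $\zeta(0)=x_0$, $\|\zeta-\bar x\|_\infty\le1$ and*

$$\eta:=e^L\int_0^1d_{F(\zeta(t))}(\dot\zeta(t))\,dt<1.$$

*Then, for each $\varepsilon>0$, some trajectory $x$ of (1.3) satisfies $\|x-\zeta\|_\infty\le\eta+\varepsilon$.*

### 2.2. Some facts from real analysis.

For a measurable, a.e. finite $c\ge0$ on $[0,1]$, let

$$c^*(s)=\inf\{\lambda\ge0:\ |\{c>\lambda\}|\le s\}.$$

For every $s\in(0,1)$ there is a set $E$ of measure $s$ with $\int_{[0,1]\setminus E}c=\int_s^1c^*$.

A *profile* is a nonincreasing function $\gamma:(0,1]\to(0,\infty)$. If $c\le\gamma\circ\sigma$ a.e. for a measure-preserving map $\sigma$, then $c^*\le\gamma$. For any nonincreasing $\gamma\ge0$, set

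$$\mathcal L(\gamma)=\liminf_{s\to0+}\frac1{\log(1/s)}\int_s^1\gamma(\tau)\,d\tau\in[0,\infty].$$

The next lemma is a version of the finite-dimensional correction familiar from the theory of polyhedric sets; compare [15].

**LEMMA 2.2.** *Let $D$ be a bounded interval, $A\in L^\infty(D,\mathbb R^n)$, and let $c\ge0$ be measurable and a.e. finite. For all large integers $\nu$ there are measurable $\vartheta_\nu:D\to[0,2]$ such that $\vartheta_\nu\to1$ a.e., $\vartheta_\nu=0$ on $\{c>\nu\}$, and $\int_D\vartheta_\nu A=\int_DA$.*

**LEMMA 2.3.** *Let $\ell$ be continuous and piecewise affine on $[0,1]$, with at most $P$ pieces. If $0\le\ell(h)\le\lambda h^2$, then $\int_0^1\ell(h)h^{-3}dh\le4P\lambda$.*

**LEMMA 2.4.** *Let $\gamma$ be a profile with $\mathcal L(\gamma)>0$. There are a Lipschitz function $r$ on $[0,\frac12]$ and a constant $C_1$ such that*

$$r(0)=0,\qquad r(\tfrac12)=\tfrac18,\qquad0<r'\le\min(1,\,C_1\gamma r)\quad\text{a.e.}$$

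## 3. Main results.

An admissible pair $(\bar x,\bar u)$ is a *strong local minimizer* if it minimizes $J$ among the admissible pairs with $\|x-\bar x\|_\infty$ sufficiently small. The symbol $[t]$ denotes evaluation along $(\bar x(t),\bar u(t))$.

### 3.1. Multipliers and critical directions.

We recall the objects used in [7]. Let $I$ consist of $0$ and of those $i\ge1$ for which $\bar x(1)$ lies on the boundary of $\{g_i\le0\}$. Let $\mathcal M_j$ be the set of times at which $\bar x(t)$ lies on the boundary of $\{\Phi_j\le0\}$. The *contact set* is $\mathcal M=\bigcup_j\mathcal M_j$.

The set $M(\bar x,\bar u)$ of *multipliers* consists of the triples $(\alpha,p,\mu)$, with numbers $\alpha_i\ge0$, $i\in I$, and nonnegative Borel measures $\mu_j$ carried by $\mathcal M_j$, such that

$$\sum_{i\in I}\alpha_i+\sum_j\mu_j([0,1])=1,\tag{3.1}$$

$$p(t)=\sum_{i\in I}\alpha_ig_i'(\bar x(1))+\int_t^1p(\tau)f_x[\tau]\,d\tau+\sum_j\int_{(t,1]}\Phi_j'(\bar x)\,d\mu_j,\tag{3.2}$$

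$$p(t)f[t]=\min_{z\in U}\,p(t)f(\bar x(t),z)\quad\text{a.e.}\tag{3.3}$$

A multiplier is *normal* if $\alpha_0>0$.

A pair $\xi=(y,u)\in W^{1,1}\times L^\infty$ is *critical* if

$$\dot y=f_x[t]y+f_u[t]u,\qquad y(0)=0,\qquad u(t)\in T_U^\flat(\bar u(t))\ \text{ a.e.},$$

$$g_i'(\bar x(1))y(1)\le0\ \ (i\in I),\qquad\Phi_j'(\bar x(t))y(t)\le0\ \ (t\in\mathcal M_j,\ j=1,\dots,q).$$

We write $\xi\in\mathcal C_\Phi$ if, for each $j$, the last inequality holds in a neighborhood of $\mathcal M_j$. This is condition (3.13) of [7].

Let $V^2(\bar u,u)$ be the set of measurable $v$ such that $v(t)\in T_U^{\flat(2)}(\bar u(t),u(t))$ a.e. and $f_u[\cdot]v(\cdot)$ is integrable. For a multiplier $(\alpha,p,\mu)$ put

$$\Upsilon(t)=\inf\{p(t)f_u[t]v:\ v\in T_U^{\flat(2)}(\bar u(t),u(t))\},$$

$$\Omega=\frac12\sum_{i\in I}\alpha_ig_i''(\bar x(1))(y(1),y(1))+\frac12\int_0^1pf''[t](\xi,\xi)\,dt+\frac12\sum_j\int\Phi_j''(\bar x)(y,y)\,d\mu_j,$$

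where $f''$ is the second derivative in $(x,u)$. We say that $\xi$ *satisfies the second-order condition* if, for some multiplier, $\Upsilon$ is integrable and

$$\Omega+\int_0^1\Upsilon(t)\,dt\ge0.\tag{3.4}$$

The left-hand side is positively homogeneous of degree two in $\xi$.

### 3.2. Second-order conditions.

Define

$$e_h(t)=h^{-2}d_U(\bar u(t)+hu(t)),\qquad c_u(t)=\sup_{h>0}e_h(t).$$

Since $e_h\le\|u\|_\infty/h$, hypothesis (1.5) means exactly that $c_u\in L^1$. If $V^2(\bar u,u)\ne\emptyset$, then $c_u$ is a.e. finite. Also, $c_{\vartheta u}=\vartheta^2c_u$ for every bounded measurable $\vartheta\ge0$.

**THEOREM 3.1** ([7, Theorem 3.3]). *At a strong local minimizer, every $\xi=(y,u)\in\mathcal C_\Phi$ with $V^2(\bar u,u)\ne\emptyset$ and $c_u\in L^1$ satisfies the second-order condition.*

Call a profile $\gamma$ *sufficient* for a class of problems if Theorem 3.1 remains true for all problems of the class when "$c_u\in L^1$" is replaced by "$c_u^*\le\gamma$". Our main result is the following.

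**THEOREM 3.2.**

*(a) If $q=0$, then at a strong local minimizer every critical pair with $V^2(\bar u,u)\ne\emptyset$ satisfies the second-order condition.*

*(b) A profile $\gamma$ is sufficient for the problems (1.1)–(1.4) with regular $U$ if and only if $\mathcal L(\gamma)=0$. When $\mathcal L(\gamma)>0$, sufficiency fails for a problem that does not depend on $\gamma$, with polynomial data, one state constraint, and a box as control set.*

*(c) A profile $\gamma$ is sufficient for all problems (1.1)–(1.4) if and only if $\gamma\in L^1(0,1)$. When $\gamma\notin L^1$, sufficiency fails for a problem with polynomial $f$ and $g_0$, one linear state constraint, and a convex $U$. This set is given by two inequalities, of class $C^{1,\beta}$ for every $\beta<1$, with linearly independent active gradients.*

*In the counterexamples the multiplier is unique and normal. In (c), its measure has a bounded density.*

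For instance, $1/(s\log(e/s))$ is sufficient for regular sets but not for convex sets, and $1/s$ is not sufficient even for a box.

The positive assertions come from one estimate. Define the *concentration* of $u$ by

$$\kappa(u)=\inf_{O,\,N}\ \liminf_{h\to0+}\int_O(e_h(t)-N)_+\,dt,\tag{3.5}$$

where $N\ge0$ and $O$ runs over the relatively open subsets of $[0,1]$ containing $\mathcal M$. This is a localized, sequential form of the usual modulus of uniform integrability.

**THEOREM 3.3.** *Let $(\bar x,\bar u)$ be a strong local minimizer of (1.1)–(1.4). There is a constant $C$ with the following property. For every $\xi=(y,u)\in\mathcal C_\Phi$ with $V^2(\bar u,u)\ne\emptyset$ and $\kappa(u)<\infty$, there is a multiplier for which $\Upsilon$ is integrable and*

$$\Omega+\int_0^1\Upsilon(t)\,dt\ge-C\kappa(u).\tag{3.6}$$

**Remark 3.1.** If $c_u$ is integrable in a neighborhood of the contact set, then $\kappa(u)=0$. Thus Theorem 3.3 contains Theorem 3.1, and with it the "if" part of (c). Taking $O=\emptyset$ gives (a). The rest of Theorem 3.2 is proved in Section 5.

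## 4. Proof of Theorem 3.3.

We follow the scheme of [6, 7], which combines second-order variations of the convexified system with a separation theorem. The new points are that variations are realized only approximately, along one sequence, and that the direction is modified away from $\mathcal M$.

### 4.1. Approximate second-order variations.

Let $\xi\in\mathcal C_\Phi$ with $V^2(\bar u,u)\neq\emptyset$. Let $\Pi(\xi)\subset L^1$ be the convex hull of the functions

$$f_u[t]v(t)+\lambda\big(f(\bar x(t),\hat u(t))-f[t]\big),\tag{4.1}$$

where $v\in V^2(\bar u,u)$, $\lambda\ge0$, and $\hat u:[0,1]\to U$ is measurable. Let $W(\xi)$ be the convex set of solutions of

$$\dot w=f_x[t]w+\tfrac12f''[t](\xi,\xi)+\pi(t),\qquad w(0)=0,\qquad\pi\in\Pi(\xi).\tag{4.2}$$

Put $B=1+\|f_u[\cdot]\|_\infty$, and let $L$ be as in Theorem 2.1.

**LEMMA 4.1.** *Suppose that $\limsup\int_0^1(e_h-N)_+dt<\beta<\infty$ along a sequence $h\to0+$. Then, for every $w\in W(\xi)$, there are trajectories $x_h$ of (1.3) such that, along this sequence,*

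$$\limsup h^{-2}\|x_h-\bar x-hy-h^2w\|_\infty\le e^LB\beta.$$

*Proof.* Set $\zeta_h=\bar x+hy+h^2w$. Write the function $\pi$ in (4.2) as a finite convex combination of functions $\pi_i$ of the form (4.1). Fix $i$, and let $v,\lambda,\hat u$ be the data of $\pi_i$.

For $R>0$ put $v^R=v\mathbf 1_{\{|v|\le R\}}$. Choose measurably a point $u_h(t)\in U$ nearest to $\bar u+hu+h^2v^R$, and write

$$u_h=\bar u+hu+h^2v_h,\qquad\delta_h=|v_h-v^R|.$$

On $\{|v|\le R\}$ we have $\delta_h\to0$ a.e. and $\delta_h\le e_h+R$. Hence, on this set,

$$\delta_h\le\min(\delta_h,N+R)+(e_h-N)_+.$$

On $\{|v|>R\}$ we have $\delta_h=e_h\le N+(e_h-N)_+$. By bounded convergence,

$$\limsup\int_0^1\delta_h\,dt\le\beta+N\,|\{|v|>R\}|.$$

Since $f_uv$ is integrable and $\beta>0$, we can fix $R$ so large that

$$\limsup\int_0^1|f_u[t](v_h-v)|\,dt\le B\beta.\tag{4.3}$$

The functions $v_h$ are bounded in $L^1$. The functions $hv_h$ are bounded in $L^\infty$, because $\bar u(t)\in U$. Thus $(\zeta_h,u_h)-(\bar x,\bar u)=O(h)$ uniformly, and Taylor's formula gives

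$$f(\zeta_h,u_h)=f[t]+h\dot y+h^2\big(f_x[t]w+f_u[t]v_h+\tfrac12f''[t](\xi,\xi)\big)+o(h^2)\quad\text{in }L^1.$$

Indeed, the omitted quadratic terms are bounded by a constant times $h^3(1+|v_h|)$.

For small $h$, the function $\phi_{h,i}=(1-\lambda h^2)f(\zeta_h,u_h)+\lambda h^2f(\zeta_h,\hat u)$ takes its values in $F(\zeta_h(t))$. Moreover,

$$\phi_{h,i}=\dot\zeta_h+h^2(\pi_i-\pi)+h^2f_u[t](v_h-v)+o(h^2)\quad\text{in }L^1.$$

Take the convex combination over $i$. The terms $\pi_i-\pi$ cancel, and $F$ has convex values. Hence (4.3) yields

$$\limsup h^{-2}\int_0^1d_{F(\zeta_h(t))}(\dot\zeta_h(t))\,dt\le B\beta.$$

It remains to apply Theorem 2.1 with $\varepsilon=h^3$. $\square$

### 4.2. A primal inequality.

Let $\mathcal T$ be the compact disjoint union of $I,\mathcal M_1,\dots,\mathcal M_q$. For $w\in W(\xi)$, define $G_w\in C(\mathcal T)$ by

$$G_w(i)=g_i'(\bar x(1))w(1)+\tfrac12g_i''(\bar x(1))(y(1),y(1)),$$

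$$G_w(j,t)=\Phi_j'(\bar x(t))w(t)+\tfrac12\Phi_j''(\bar x(t))(y(t),y(t)).$$

Put $C=e^LB\max\{|g_i'(\bar x(1))|,\ \|\Phi_j'(\bar x(\cdot))\|_\infty:\ i\in I,\ 1\le j\le q\}$.

**LEMMA 4.2.** *Under the assumptions of Theorem 3.3, $\max_{\mathcal T}G_w\ge-C\kappa(u)$ for every $w\in W(\xi)$.*

*Proof. Step 1.* We show that the hypothesis of Lemma 4.1 implies $\max G_w\ge-C\beta$. Suppose the contrary, and take the trajectories $x_h$ given by that lemma.

By Taylor's formula and criticality, $g_i(x_h(1))<g_i(\bar x(1))$ for $i\in I$ and small $h$. The other final-point constraints hold because $x_h\to\bar x$ uniformly.

For each $j$ there are $\varepsilon>0$ and an open neighborhood of $\mathcal M_j$ on which $\Phi_j'(\bar x)y\le0$ and the expression defining $G_w(j,t)$ is at most $-C\beta-\varepsilon$. On this neighborhood, $\Phi_j(x_h)\le-\varepsilon h^2+o(h^2)$ uniformly. Outside it, $\bar x$ stays in a compact subset of the interior of $\{\Phi_j\le0\}$. Hence $x_h$ is admissible for small $h$ and has a smaller cost than $\bar x$, a contradiction.

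*Step 2.* Let $\beta>\kappa(u)$. Choose $O$ and $N$ for which the lower limit in (3.5) is less than $\beta$. After shrinking $O$, we may assume that $[0,1]\setminus O$ is a finite union of disjoint closed intervals.

Let $\Psi$ be the fundamental matrix of $\dot y=f_x[t]y$ with $\Psi(0)=\mathrm{Id}$. On each of these intervals apply Lemma 2.2 with $A=\Psi^{-1}f_u[\cdot]u$ and $c=c_u$. Extend the resulting $\vartheta_\nu$ by $1$ on $O$, and set

$$u^\nu=\vartheta_\nu u,\qquad y^\nu(t)=\Psi(t)\int_0^t\vartheta_\nu A\,d\tau.$$

The integral of $A$ over each interval is preserved, so $y^\nu=y$ on $O\cup\{1\}$. Therefore $\xi^\nu=(y^\nu,u^\nu)\in\mathcal C_\Phi$.

In the representation (4.1)–(4.2) of $w$, replace $\xi$ by $\xi^\nu$ and each $v$ by $\vartheta_\nu^2v\in V^2(\bar u,u^\nu)$. This defines $w^\nu\in W(\xi^\nu)$. By dominated convergence, $w^\nu\to w$ uniformly.

On $O$ we have $u^\nu=u$, and outside $O$ we have $c_{u^\nu}\le4\nu$. So Step 1 applies to $\xi^\nu$, with $\max(N,4\nu)$ in place of $N$, and gives $\max G_{w^\nu}\ge-C\beta$. Let $\nu\to\infty$ and then $\beta\downarrow\kappa(u)$. $\square$

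### 4.3. Separation.

By Lemma 4.2, the convex set $\{G_w+C\kappa(u):w\in W(\xi)\}$ misses the open cone of strictly negative functions in $C(\mathcal T)$. Hence some probability measure on $\mathcal T$ gives every $G_w$ an integral of at least $-C\kappa(u)$. This measure is a pair $(\alpha,\mu)$ satisfying (3.1).

Define $p$ by (3.2). Fubini's theorem gives

$$\sum_{i\in I}\alpha_ig_i'(\bar x(1))w(1)+\sum_j\int\Phi_j'(\bar x)w\,d\mu_j=\int_0^1p\,(\dot w-f_x[t]w)\,dt.$$

Consequently, for all $v,\lambda,\hat u$ as in (4.1),

$$\Omega+\int_0^1pf_u[t]v\,dt+\lambda\int_0^1p\big(f(\bar x,\hat u)-f[t]\big)dt\ge-C\kappa(u).\tag{4.4}$$

Letting $\lambda\to\infty$ shows that the last integral is nonnegative. Take $\hat u$ equal to a constant $z$ on an arbitrary measurable set and to $\bar u$ elsewhere, with $z$ in a countable dense subset of $U$. This gives (3.3), so $(\alpha,p,\mu)$ is a multiplier.

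Finally, fix $v_0\in V^2(\bar u,u)$, so that $\Upsilon\le pf_uv_0\in L^1$. The relation $v\in T_U^{\flat(2)}(z,u)$ defines a Borel set of triples $(z,u,v)$. By the measurable projection and selection theorems, $\Upsilon$ is measurable, and there are measurable $v_\nu(t)\in T_U^{\flat(2)}(\bar u(t),u(t))$ with

$$pf_uv_\nu\le\max(\Upsilon+1/\nu,\,-\nu).$$

Use (4.4) with $\lambda=0$, and with $v$ equal to $v_\nu$ on $\{|v_\nu|\le R\}$ and to $v_0$ elsewhere. Letting $R\to\infty$, we obtain

$$\Omega+\int_0^1\max(\Upsilon+1/\nu,\,-\nu)\,dt\ge-C\kappa(u).$$

By monotone convergence, $\Upsilon$ is integrable and (3.6) holds. $\square$

## 5. Three classes of control sets.

### 5.1. The case of a regular set.

Together with Theorem 3.3, the next result proves the "if" part of Theorem 3.2(b).

**PROPOSITION 5.1.** *If $U$ is regular, there is a constant $C_U$ such that $\kappa(u)\le C_U\,\mathcal L(c_u^*)$ for every $u\in L^\infty$ with $c_u$ a.e. finite.*

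*Proof.* Both sides are positively homogeneous of degree two, so we may assume that $\|u\|_\infty\le1$. With $\varphi_{ab}$ as in (2.1), put

$$\ell_t(h)=\Big(\min_a\max_b\big[\varphi_{ab}(\bar u(t))+h\varphi_{ab}'(\bar u(t))u(t)\big]\Big)_+,\qquad\Theta(h)=h^{-2}\int_0^1\ell_t(h)\,dt.$$

Each $\ell_t$ is continuous and piecewise affine, with at most $P$ pieces, where $P$ depends only on the number of functions $\varphi_{ab}$. It differs from $\varphi(\bar u(t)+hu(t))_+$ by $O(h^2)$, uniformly in $t$. By (2.1), there is a constant $A$, depending only on the description of $U$, such that for $0<h\le1$,

$$e_h(t)\le A+Ah^{-2}\ell_t(h),\qquad\ell_t(h)\le A(1+c_u(t))h^2,\qquad\ell_t(h)\le Ah.\tag{5.1}$$

Given $s\in(0,1)$, choose $E$ of measure $s$ with $\int_{[0,1]\setminus E}c_u=\int_s^1c_u^*$. On $E$ use the third bound in (5.1). Off $E$ use the second bound and Lemma 2.3. This gives

$$\int_s^1\Theta(h)\,\frac{dh}h\le A+4PA\Big(1+\int_s^1c_u^*\Big).$$

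Dividing by $\log(1/s)$ and taking lower limits, we get $\liminf_{h\to0+}\Theta(h)\le4PA\,\mathcal L(c_u^*)$. The first bound in (5.1) gives $\kappa(u)\le A\liminf_{h\to0+}\Theta(h)$. $\square$

**Remark 5.1.** For a regular set $U=\{\max_b\varphi_b\le0\}$, the proof shows that (1.5) may be replaced by the explicit weaker condition

$$\liminf_{h\to0+}\ h^{-2}\int_0^1\max_b\big(\varphi_b(\bar u)+h\varphi_b'(\bar u)u\big)_+dt=0.$$

### 5.2. The case of a box.

We now prove the "only if" part of Theorem 3.2(b). Consider the problem

$$\text{Minimize}\quad x_3(1)+x_4(1)-\tfrac{15}{14}\,x_2(1)^2,$$

$$\dot x=(u_1,\,u_2,\,u_3,\,u_2^2),\qquad x(0)=(-\tfrac18,\,0,\,-\tfrac1{256},\,0),\qquad U=[0,1]\times[-1,1]\times[0,1],$$

$$\Phi(x):=-x_3-\tfrac12x_1^2-x_1x_2\le0.$$

Let $\mathcal L(\gamma)>0$, and take $r$ from Lemma 2.4. Below, $r$ and $r'$ are evaluated at $\frac12-t$ unless an argument is shown. Define

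$$\bar x=(-r,\,0,\,-\tfrac14r^2,\,0),\qquad\bar u=(r',\,0,\,\tfrac12rr')\qquad\text{for }t<\tfrac12,$$

$$\bar x=(\tfrac14(t-\tfrac12),\,0,\,0,\,0),\qquad\bar u=(\tfrac14,\,0,\,0)\qquad\text{for }t\ge\tfrac12.$$

This pair is admissible, its cost is $0$, and its contact set is $\{\frac12\}$.

**Optimality.** Let $(x,u)$ be admissible with $\|x-\bar x\|_\infty<\frac12r(\frac1{10})$. Then $x_1+x_2$ is negative at $t=\frac25$ and positive at $t=1$, so it vanishes at some $\tau\in(\frac25,1)$. Put $a=x_2(\tau)$ and $b=x_2(1)$.

Since $x_3$ is nondecreasing, the state constraint at $\tau$ gives $x_3(1)\ge x_3(\tau)\ge a^2/2$. Two applications of the Cauchy–Schwarz inequality yield

$$x_3(1)+x_4(1)\ge\frac{a^2}2+\frac{a^2}\tau+\frac{(b-a)^2}{1-\tau}\ge\Big(1-\frac{\tau^2}{2+\tau}\Big)^{-1}b^2\ge\frac{15}{14}\,b^2.$$

Thus $(\bar x,\bar u)$ is a strong local minimizer.

**The multiplier.** By (3.2),

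$$p=\alpha_0(0,0,1,1)\ \text{ on }[\tfrac12,1],\qquad p=(0,\,0,\,\alpha_0-\mu(\{\tfrac12\}),\,\alpha_0)\ \text{ on }[0,\tfrac12).$$

Since $0<\bar u_3<1$ a.e. on $[0,\frac12)$, condition (3.3) forces $p_3=0$ there. So the only multiplier has $\alpha_0=\mu(\{\frac12\})=\frac12$.

**The direction.** Take $u_1=0$, $u_2=1$, and

$$u_3=2r(\tfrac14)\ \text{ on }[0,\tfrac14),\qquad u_3=-\tfrac12r'\ \text{ on }[\tfrac14,\tfrac12),\qquad u_3=0\ \text{ on }[\tfrac12,1].$$

Then $y_1=y_4=0$ and $y_2=t$, while $y_3=r/2$ on $[\frac14,\frac12]$ and $y_3=0$ afterwards. Hence $g_0'(\bar x(1))y(1)=0$. The function $\Phi'(\bar x)y$ equals $(t-\frac12)r\le0$ on $[\frac14,\frac12]$ and $-t\bar x_1\le0$ on $[\frac12,1]$.

For a.e. $t$ we have $\bar u(t)+hu(t)\in U$ when $h$ is small enough. Therefore $\xi\in\mathcal C_\Phi$ and $0\in V^2(\bar u,u)$.

Before $t=\frac12$ we have $pf_u=0$. Afterwards $pf_u=(0,0,\frac12)$, and every second order tangent has $v_3\ge0$. So $\Upsilon=0$. Since also $\Phi''(y,y)=0$,

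$$\Omega+\int_0^1\Upsilon\,dt=\frac12\Big(1-\frac{15}{14}\Big)=-\frac1{28}<0.$$

It remains to estimate $c_u$. The second coordinate of $\bar u+hu$ exceeds its bound by $(h-1)_+\le h^2/4$. On $[0,\frac14)$ the third coordinate exceeds its bound by no more than this. On $[\frac14,\frac12)$ it falls below zero by

$$\tfrac12r'(h-r)_+\le\frac{r'}{8r}\,h^2\le\frac{C_1}8\,\gamma(\tfrac12-t)\,h^2.$$

Let $\sigma(t)=\frac12-t$ for $t<\frac12$ and $\sigma(t)=t$ otherwise. This map preserves measure. Since $\gamma\ge\gamma(1)>0$, we have $c_u\le\text{const}\cdot\gamma\circ\sigma$. A small positive multiple of $\xi$ therefore satisfies $c_u^*\le\gamma$ and violates (3.4). This completes the proof of Theorem 3.2(b). $\square$

**Remark 5.2.** For $\gamma(s)=1/s$ one may take $r(s)=s/4$. The optimal control is then the Lipschitz function $\bar u(t)=(\frac14,0,\frac1{32}(\frac12-t)_+)$. In particular, hypothesis (5.1) cannot be deleted from Theorem 5.1 of [7], and hypothesis (5.5) cannot be deleted from Theorem 5.4 of [7].

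### 5.3. The case of a convex body.

We finally prove the "only if" part of Theorem 3.2(c). Let $\gamma$ be a nonintegrable profile.

**The control set.** Choose disjoint compact intervals $D_\nu\subset(0,\frac1{16\nu})$, $\nu\ge1$, with $\int_{D_\nu}\gamma>\nu$. Since $\gamma$ is monotone, there are smooth functions $\omega_\nu$, supported in $D_\nu$, with

$$0\le\omega_\nu\le\gamma,\qquad\int\omega_\nu=\nu.$$

Let $L_\nu\ge1$ bound $\omega_\nu$, $|\omega_\nu'|$ and $|\omega_\nu''|$. Choose a strictly decreasing sequence with $0<h_\nu\le\frac18e^{-\nu L_\nu}$. Then $8h_\nu L_\nu\le1$.

Let $\chi_\nu$ be smooth and even, with $\chi_\nu(0)=0$, $0\le\chi_\nu''\le2$, and

$$\chi_\nu''=2\ \text{ on }[\tfrac12h_{\nu+1},h_\nu],\qquad\chi_\nu''=0\ \text{ on }[0,\tfrac14h_{\nu+1}]\cup[2h_\nu,\infty).$$

Then $\chi_\nu$ is convex, vanishes near $0$, and satisfies

$$0\le\chi_\nu(z)\le\min(z^2,\,4h_\nu|z|),\qquad|\chi_\nu'(z)|\le\min(2|z|,\,4h_\nu),\tag{5.2}$$

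$$\chi_\nu(z)\ge z^2/4\qquad\text{for }h_{\nu+1}\le|z|\le h_\nu.\tag{5.3}$$

Put

$$\psi(z,s)=\sum_{\nu\ge1}\chi_\nu(z)\,\omega_\nu(s),\qquad U=\{u\in\mathbb R^4:\ u_1^2+u_2^2+u_3^2+\psi(u_2,u_3)\le u_4\le4\}.$$

On a bounded set, the $\nu$-th term of the series and its gradient are $O(L_\nu h_\nu)$, and its Hessian is $O(L_\nu)$. Its $C^{1,\beta}$ norm is therefore $O(L_\nu h_\nu^{1-\beta})$, which is summable. So $\psi$ is locally $C^{1,\beta}$ for every $\beta<1$.

For $|z|\le2$, the Hessian of $z^2+s^2+\chi_\nu(z)\omega_\nu(s)$ has diagonal entries at least $2$ and $1$, and its off-diagonal entry has modulus at most $\frac12$. It is thus positive definite. The supports of the $\omega_\nu$ are disjoint, so the same holds with any partial sum of the series in place of one term. In the limit, $z^2+s^2+\psi$ is convex on this strip. Hence $U$ is compact and convex.

Where both inequalities defining $U$ are active, the convex function $u_1^2+u_2^2+u_3^2+\psi$ exceeds its minimum, so its gradient is nonzero. The active gradients are therefore linearly independent.

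**The problem.** For any $K>0$, consider

$$\text{Minimize}\quad x_4(1)-Kx_1(1)^2,\qquad\Phi(x):=-x_2\le0,\qquad u\in U,$$

$$\dot x=(u_1,\ \ u_2-x_1,\ \ -1,\ \ u_4-2x_3u_3+x_3^2+x_2),\qquad x(0)=(-\tfrac1{96},\,\tfrac{47}{768},\,1,\,0).$$

With $\rho(t)=(\frac12-t)_+$, take the control

$$\bar u_1=\tfrac14\rho^2,\qquad\bar u_2=-\tfrac12\rho,\qquad\bar u_3=1-t,\qquad\bar u_4=\bar u_1^2+\bar u_2^2+\bar u_3^2.$$

Its trajectory has $\bar x_1=-\rho^3/12$, $\bar x_2=\rho^2/4-\rho^4/48$ and $\bar x_3=1-t$. The contact set is $[\frac12,1]$.

For every $t<1$, the function $\psi$ vanishes near $(\bar u_2(t),\bar u_3(t))$. For $t<\frac12$ this holds because $\bar u_3(t)>\frac1{16}$. For $\frac12\le t<1$ we have $\bar u_2(t)=0$, and only finitely many $\omega_\nu$ are nonzero near $1-t$. Thus, near $\bar u(t)$, the set $U$ coincides with the solid paraboloid $\{u_4\ge u_1^2+u_2^2+u_3^2\}$.

**Optimality.** Let $(x,u)$ be admissible, and put $\Delta_i=u_i-\bar u_i$ and $a=x_1(1)$. The function $\frac12\rho^2(x_1-\bar x_1)-\rho(x_2-\bar x_2)$ vanishes at $0$ and at $1$. Integrating its derivative gives

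$$\int_0^1(2\bar u_1\Delta_1+2\bar u_2\Delta_2)\,dt+\int_0^{1/2}(x_2-\bar x_2)\,dt=0.$$

Together with the lower bound on $u_4$, this yields

$$J(x,u)-J(\bar x,\bar u)\ge\sum_{i=1}^3\|\Delta_i\|_2^2+\int_{1/2}^1\big(\psi(u_2,u_3)+x_2\big)dt-Ka^2.\tag{5.4}$$

Suppose that $h_{\nu+1}\le|a|\le h_\nu$, and set $\omega(t)=\omega_\nu(1-t)$. On $[\frac12,1]$ we have $u_2=\Delta_2=\dot x_2+x_1$. By (5.2) and the convexity of $\chi_\nu$, on this interval

$$\begin{aligned}\psi(u_2,u_3)&\ge\omega\,\chi_\nu(u_2)-4h_\nu L_\nu|\Delta_2||\Delta_3|\\&\ge\omega\big[\chi_\nu(a)+\chi_\nu'(a)\,\dot x_2+\chi_\nu'(a)(x_1-a)\big]-\tfrac14(\Delta_2^2+\Delta_3^2).\end{aligned}$$

We integrate the three terms in brackets separately. By (5.3), the first contributes at least $\nu a^2/4$. For the second, integration by parts and $x_2\ge0$ give

$$\Big|\chi_\nu'(a)\int\omega\,\dot x_2\,dt\Big|\le4h_\nu L_\nu\int_{1/2}^1x_2\,dt\le\frac12\int_{1/2}^1x_2\,dt.$$

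On the support of $\omega$ we have $|x_1(t)-a|\le\sqrt{1-t}\,\|\Delta_1\|_2\le\|\Delta_1\|_2/(4\sqrt\nu)$. So the third term satisfies

$$\Big|\chi_\nu'(a)\int\omega\,(x_1-a)\,dt\Big|\le\tfrac12\sqrt\nu\,|a|\,\|\Delta_1\|_2\le\frac\nu8a^2+\frac12\|\Delta_1\|_2^2.$$

Substituting in (5.4), we find

$$J(x,u)-J(\bar x,\bar u)\ge\Big(\frac\nu8-K\Big)a^2+\frac12\sum_{i=1}^3\|\Delta_i\|_2^2.\tag{5.5}$$

Fix an integer $\nu_0\ge8K$, and let $\|x-\bar x\|_\infty<h_{\nu_0}$. Either $a=0$ and (5.4) applies, or (5.5) applies with some $\nu\ge\nu_0$. Hence $(\bar x,\bar u)$ is a strong local minimizer, whatever the value of $K$.

**The multiplier.** Equation (3.2) gives $p_4\equiv\alpha_0$, $p_2(1)=0$ and $dp_2=d\mu-\alpha_0\,dt$. In (3.3), vary $u_2$ while staying on the paraboloid. This gives $p_2=-2\alpha_0\bar u_2=\alpha_0\rho$ a.e., and then everywhere by right continuity. With (3.1), the only multiplier has

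$$\alpha_0=\tfrac23,\qquad d\mu=\tfrac23\,\mathbf 1_{[1/2,1]}\,dt.$$

**The direction.** Take

$$u=\mathbf 1_{[1/2,1]}\cdot(1,\,t-\tfrac12,\,0,\,0),\qquad y=((t-\tfrac12)_+,\,0,\,0,\,0).$$

This pair solves the linearized equation, $u$ is tangent to the paraboloid, $g_0'(\bar x(1))y(1)=0$, and $\Phi'y\equiv0$. Hence $\xi\in\mathcal C_\Phi$.

For $t<\frac12$ we have $u=0$ and $\Upsilon=0$. For $\frac12<t<1$,

$$T_U^{\flat(2)}(\bar u,u)=\{v:\ v_4-2(1-t)v_3\ge u_1^2+u_2^2\},\qquad pf_u=\tfrac23\,(0,\,0,\,-2(1-t),\,1).$$

So $(0,0,0,u_1^2+u_2^2)\in V^2(\bar u,u)$, and $\Upsilon=\frac23\big(1+(t-\frac12)^2\big)$ on $(\frac12,1)$. Only $g_0''$ contributes to $\Omega$, and $\Omega=-K/6$. Therefore

$$\Omega+\int_0^1\Upsilon\,dt=\frac{13-6K}{36},\tag{5.6}$$

which is negative for $K>13/6$.

To estimate $c_u$, let $\frac12<t<1$ and $h\le1$. Raise the last coordinate of $\bar u+hu$ by $h^2(u_1^2+u_2^2)+\psi(hu_2,1-t)$. By (5.2), $\psi(z,s)\le\min(\gamma(s)z^2,|z|/2)$. The new coordinate is thus less than $4$, so the new point lies in $U$, and

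$$e_h(t)\le\tfrac54+\tfrac14\gamma(1-t).$$

For $h\ge1$ we have $e_h\le|u|\le\frac54$, and for $t<\frac12$ we have $e_h=0$. Hence $c_u(t)\le\text{const}\cdot\gamma(1-t)$. For $K>13/6$, a small positive multiple of $\xi$ satisfies $c_u^*\le\gamma$ and violates (3.4). The proof of Theorem 3.2 is complete. $\square$

**Remark 5.3.** In this example the set $U$, the process, the multiplier and the direction do not depend on $K$, while (5.6) tends to $-\infty$ as $K\to\infty$. So (3.4) cannot be restored by adding any finite term that is independent of $g_0''$.

If $\psi$ is replaced by $0$, the multiplier is unchanged, and so is the germ of $U$ at $\bar u(t)$ for every $t<1$. But $c_u$ becomes bounded, and Theorem 3.1 shows that the process is no longer a strong local minimizer when $K>13/6$.

## 6. Appendix.

### 6.1. Proof of Lemma 2.2.

Let $E_\nu=\{t\in D:c(t)\le\nu\}$ and $S_\nu=\int_{E_\nu}AA^{\top}dt$. The kernels of these symmetric matrices decrease, so they are constant from some index $\nu_0$ on. Every vector in $\ker S_{\nu_0}$ is then orthogonal to $A(t)$ for a.e. $t\in D$.

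It follows that the vectors $\int_{D\setminus E_\nu}A\,dt$ belong to the range of $S_{\nu_0}$. They tend to zero, so they can be written as $S_{\nu_0}b_\nu$ with $b_\nu\to0$. For large $\nu$, the functions

$$\vartheta_\nu=\mathbf 1_{E_\nu}+\mathbf 1_{E_{\nu_0}}\langle A,b_\nu\rangle$$

have all the required properties. $\square$

### 6.2. Proof of Lemma 2.3.

Let $\ell$ be affine on $[a,b]$. If $a=0$, the bounds force $\ell=0$ on this piece. If $0<a<b\le2a$, the piece contributes at most $\lambda\log2$.

If $0<2a<b$, the slope is at most $\ell(2a)/a\le4\lambda a$. Then $\ell(h)\le\lambda a^2+4\lambda a(h-a)\le4\lambda ah$ on $[a,b]$, and the piece contributes at most $\int_a^\infty4\lambda ah^{-2}dh=4\lambda$. $\square$

### 6.3. Proof of Lemma 2.4.

Choose $b>0$ with $b\,\mathcal L(\gamma)>1$, and put $r_1(s)=\exp(-b\int_s^1\gamma)$. Then $r_1'=b\gamma r_1$ a.e., and $r_1(s)\le C_2s$ on $(0,1]$ for some constant $C_2$.

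For $0<s\le\frac12$ let $r_2(s)=\int_1^2r_1(\sigma s)\,d\sigma$, and let $r_2(0)=0$. This function is continuous, and $r_2'(s)=\int_1^2\sigma r_1'(\sigma s)\,d\sigma>0$. Since $\gamma$ is nonincreasing,

$$r_2'(s)\le2b\,\gamma(s)\,r_2(s).$$

Moreover, $r_2'(s)\le\frac2s\,r_1(2s)\le4C_2$. Take $\varepsilon=1/(32C_2)$, so that $\varepsilon r_2'\le\frac18$ and $\varepsilon r_2(\frac12)\le\frac1{16}$. Define

$$r(s)=\varepsilon r_2(s)+\big(\tfrac12-4\varepsilon r_2(\tfrac12)\big)\,(s-\tfrac14)_+.$$

Then $r(0)=0$, $r(\frac12)=\frac18$ and $0<r'\le1$ a.e. On $(0,\frac14)$ we have $r'\le2b\gamma r$. On $(\frac14,\frac12)$ we have $r'\le1\le\gamma r/\big(\gamma(1)\,r(\frac14)\big)$. $\square$
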